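# Finite Sample Confidence Intervals of Optimal Width for Median Regression with Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the noise-free output $f_\star(X)$ of a regression model at a new input. The noise is only assumed to have conditional median zero, and the inputs are unrestricted. Width is measured by the probability mass of the response inside the interval. We prove that finite sample valid intervals of vanishing width exist if and only if the model class has finite pseudo-dimension $d$. At a fixed confidence level, the optimal width is of order $\sqrt{d/n}$ for every such class. For linear models with $d\ge6$, coverage $1-\alpha$, and an average deviation $\eta$ from the median assumption, it is
$$\min\Big\{1,\ \frac{\eta}{\alpha}+\sqrt{\frac{d\log(1/\alpha)}{\alpha n}}\Big\}$$
up to universal constants. The construction combines residual intervals with a theorem on committee elections. We also show that projecting a confidence region cannot give vanishing width, and that a polynomial-time procedure would learn DNF formulas.

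## 1 Introduction

A regression model $Y=f_\star(X)+\varepsilon$ is often fitted in order to learn the noise-free output $f_\star(X)$. Classical intervals for this quantity shrink as the sample grows, but they depend on a description of the noise that is rarely available.

Guille-Escuret and Ndiaye (2024a) observed that a median of zero is enough to obtain some interval. The *residual interval* between a label and any independent prediction contains $f_\star(X)$ with probability at least $1/2$. Their method, RII, inverts these intervals into confidence regions. In later work (2024b) they raised the coverage by conformal prediction. Both kinds of interval remain as wide as the noise, however large the sample. When $f_\star$ is unrestricted, this cannot be avoided (Medarametla and Candès, 2021). We ask which models allow shrinking intervals, and how fast they can shrink.

Sign tests locate $f_\star$ up to a small error in the quantile scale of the noise. However, this scale varies arbitrarily with the input and cannot be estimated, so there is no radius to put around an estimate. Reporting the range of all plausible functions also fails, since each may be wrong on a different small set of inputs.

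We treat the plausible functions as candidates in an election and the inputs as voters who prefer larger values. There is always a small committee that no candidate beats for more than a few voters. Its pointwise maximum is an upper confidence bound, and its error is at most the sum of the errors of its members, in every scale at once. We call the resulting method Condorcet Envelopes (CE).

The results can be summarized as follows:

- Valid intervals of vanishing width exist exactly for the classes of finite pseudo-dimension. No moment, density or design condition is needed.
- For linear models, we determine the optimal width jointly in the sample size, dimension, confidence level and tolerance. Its dependence on $1/\alpha$ is polynomial.
- The average and uniform tolerance assumptions of RII, which give the same coverage guarantee there, have different optimal widths.
- No projection of a confidence region attains vanishing width. Neither does any polynomial-time procedure, unless DNF formulas are efficiently learnable.

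## 2 Related Work

Finite sample confidence regions are known under symmetric noise (Csáji et al., 2015) and under quantile restrictions (Chernozhukov et al., 2009; Coudin and Dufour, 2009; Guille-Escuret and Ndiaye, 2024a,b). Finite sample bands are known for particular classes, such as monotone or band-limited functions (Chatterjee and Sen, 2021; Csáji and Horváth, 2025). Where these works bound the size of the set, they impose further conditions on the noise or the design. Coverage on average over inputs is a standard target under Gaussian noise (Cai et al., 2014).

Without a model, Barber (2020) and Medarametla and Candès (2021) show that intervals for the conditional mean or median must also be prediction intervals when $X$ is nonatomic. Lee and Barber (2021) obtain shrinking intervals by restricting the support of $X$. We leave $X$ unrestricted and characterize the necessary restriction on $f_\star$.

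Our tests are localized versions of regression depth (Rousseeuw and Hubert, 1999). The closest algorithmic idea we know is the confidence-rated predictor of Zhang and Chaudhuri (2014). It abstains so that every plausible binary classifier is rarely contradicted, and is run in rounds of decreasing error. There the cost of abstaining is observable, whereas our width depends on the unknown noise law. Placing the new input among the training inputs follows full conformal prediction (Vovk et al., 2005).

Condorcet winning sets were introduced by Elkind et al. (2015). The existence theorem that we use is due to Jiang et al. (2020).

## 3 Problem Setting

Let $\mathcal F$ be a class of real functions, and let $(X_1,Y_1),\dots,(X_n,Y_n),(X,Y)$ be i.i.d. with law $P$. We write
$$Y=f_\star(X)+\varepsilon,\qquad f_\star\in\mathcal F .$$
The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the VC dimension of the sets $\{(x,r):f(x)>r\}$, $f\in\mathcal F$. Replacing $>$ by $\ge$ does not change it. It equals $d$ for the linear functions $x\mapsto\theta^\top x$ on $\mathbb R^d$.

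Throughout, $0<\alpha\le1/4$, $[m]=\{1,\dots,m\}$, and $c,C$ denote positive universal constants. As usual, suprema and selections over $\mathcal F$ are assumed measurable.

### 3.1 Assumptions

For $s\in[-\infty,\infty]$, define the amounts by which $s$ overshoots and undershoots the conditional median:
$$o^+(x,s)=\big(\mathbb P(Y<s\mid X=x)-\tfrac12\big)_+,\qquad o^-(x,s)=\big(\mathbb P(Y>s\mid X=x)-\tfrac12\big)_+ .$$
Let $\Delta(x)=o^+(x,f_\star(x))+o^-(x,f_\star(x))$. Fix a tolerance $b\in[0,1/2]$ and put $\eta=1/2-b$.

**Assumption 1 (average tolerance).** $\mathbb E\,\Delta(X)\le\eta$.

**Assumption 2 (uniform tolerance).** $\Delta(X)\le\eta$ almost surely.

For $b=1/2$, both say that zero is a conditional median of $\varepsilon$.

In the notation of RII, $\Delta=(1/2-d_\varepsilon)_+$, where $d_\varepsilon(X)=\min\{\mathbb P(\varepsilon\ge0\mid X),\mathbb P(\varepsilon\le0\mid X)\}$. Assumption 2 is their condition $d_\varepsilon\ge b$. Assumption 1 is their condition $\mathbb E\,d_\varepsilon\ge b$ when the noise has no atom at zero. The positive part prevents noiseless inputs from offsetting misspecification elsewhere.

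### 3.2 Objectives

A procedure, possibly randomized, maps the sample and $X$ to endpoints $L,U\in[-\infty,\infty]$. It is *valid* if
$$\mathbb P\big(L\le f_\star(X)\le U\big)\ge1-\alpha \tag{1}$$
for every pair $(P,f_\star)$ satisfying the chosen assumption. The probability includes the sample and $X$.

Its *width* is $\mathbb P(L<Y<U)$. This is the expected length of the interval in the conditional quantile scale. It is meaningful for every noise law, and Section 5.1 converts it to ordinary length. It satisfies
$$\mathbb P(L<Y<U)\le \mathbb E\big[o^+(X,U)+o^-(X,L)\big]. \tag{2}$$

Let $W_n^{\rm avg}(\mathcal F)$ and $W_n^{\rm unif}(\mathcal F)$ be the infimum of the worst-case width over valid procedures, under Assumptions 1 and 2 respectively. Our goal is to determine these quantities.

## 4 Construction of Confidence Intervals

Put $N=n+1$ and $X_N=X$, and identify $f\in\mathcal F$ with the vector $f_i=f(X_i)$, $i\in[N]$. We describe the upper endpoint $U$. The lower endpoint is obtained by applying the method to $-\mathcal F$ and the labels $-Y_i$, then changing sign.

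CE alternates between two steps:

1. Discard the functions that fall in too few residual intervals, looking only at inputs where they exceed the current envelope.
2. Raise the envelope by a committee of surviving functions, so as to halve the number of inputs at which a survivor can exceed it.

### 4.1 Building an Envelope

For $V\subset\mathbb R^N$, let $\mathcal E_k(V)$ be the closure in $[-\infty,\infty]^N$ of the set of coordinatewise maxima of at most $k$ elements of $V$. The empty maximum is $-\infty$.

**Lemma 1.** *For every $V\subset\mathbb R^N$ and integer $k\ge1$, there is $u\in\mathcal E_k(V)$ such that*
$$\#\{i:g_i>u_i\}\le 32N/k\qquad\text{for all }g\in V .$$

This is the theorem of Jiang et al. (2020), extended by compactness. It uses only the order of the values at each input, so it needs no knowledge of the noise scale. All proofs are given in the appendix.

### 4.2 Building the Interval

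One application of Lemma 1 needs about $1/\alpha$ functions, each with an error of order $\sqrt{d/n}$. Working in rounds does better. When survivors exceed the envelope on only a fraction $p$ of the inputs, a test restricted to those inputs has noise of order $\sqrt{pd/n}$, up to a logarithm. A committee of size about $1/p$ then costs $\sqrt{d/(pn)}$.

Suppose $\operatorname{Pdim}(\mathcal F)\le d$ with $d\ge1$, and set
$$T=\lceil\log_2(8/\alpha)\rceil,\qquad D=d\log(1/\alpha),\qquad \rho_t=\tfrac18\,2^{-(T-t)/2}.$$
Let $H_t=2N\eta+\log(16/\alpha)$ under Assumption 1, and $H_t=2^{1-t}N\eta$ under Assumption 2. For a sufficiently large universal constant $C_1$, define
$$\lambda_t=\rho_tH_t+C_1\Big(\sqrt{\rho_t2^{-t}ND}+D\Big).$$

Start from $V_0=\mathcal F$ and $U^0=(-\infty,\dots,-\infty)$. For $t=1,\dots,T$:

1. Form a batch $B_t$ by including each unused index of $[n]$ independently with probability $\rho_t$. Define
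$$S_t(g,h)=\sum_{i\in B_t}\mathbb 1\{g_i>\max(U^{t-1}_i,h_i)\}\,\big(\mathbb 1\{Y_i<g_i\}-\tfrac12\big),$$
$$V_t=\{g\in V_{t-1}: S_t(g,h)\le\lambda_t\text{ for all }h\in\mathcal F\}.$$
2. Take $u^t$ from Lemma 1, applied to $V_t$ with $k_t=2^{t+5}$. Set $U^t=\max(U^{t-1},u^t)$.

The output is $U=U^T_N$. Any fixed rule may select $u^t$, provided that it sees the $N$ coordinates in a uniformly random order.

When $h_i<g_i$, the value $g_i$ belongs to the residual interval between $h_i$ and $Y_i$ exactly when $Y_i\ge g_i$. Thus $S_t(g,h)$ is the shortfall of the RII count of $g$ on the tested inputs, with $h$ as the predictor.

**Theorem 1.** *Under Assumption 1, CE is valid and*
$$\mathbb E\big[o^+(X,U)+o^-(X,L)\big]\le C\Big(\frac\eta\alpha+\sqrt{\frac{d\log(1/\alpha)}{\alpha n}}\Big).$$
*Under Assumption 2, the same holds with $\eta\log(1/\alpha)$ in place of $\eta/\alpha$. By (2), these bounds also apply to the width.*

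### 4.3 Optimality

**Theorem 2.** *(i) If $\operatorname{Pdim}(\mathcal F)\ge d\ge1$, then*
$$W_n^{\rm avg}(\mathcal F)\ge W_n^{\rm unif}(\mathcal F)\ge c\min\{1,\ \eta+\sqrt{d/n}\}.$$
*(ii) If $\mathcal F$ is the class of linear functions on $\mathbb R^d$ and $d\ge6$, then*
$$W_n^{\rm avg}(\mathcal F)\ge c\min\Big\{1,\ \frac\eta\alpha+\sqrt{\frac{d\log(1/\alpha)}{\alpha n}}\Big\}.$$

For (ii), we hide a line in a planar grid, with $f_\star$ positive only on that line. Most grid points lie on many nearly disjoint lines, and the data cannot exclude all of them. A valid interval must therefore allow both signs at most points.

Theorems 1 and 2 give the main conclusion.

**Corollary 1.** *Fix $\alpha$ and let $b=1/2$. The optimal width tends to zero if and only if $\operatorname{Pdim}(\mathcal F)<\infty$. If $\operatorname{Pdim}(\mathcal F)=d\ge1$, it is of order $\min\{1,\sqrt{d/n}\}$, with constants depending only on $\alpha$.*

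*For linear models with $d\ge6$, the bound of Theorem 2(ii) is attained up to a universal constant, for all $n$, $d$, $\alpha$ and $b$.*

**Remark 1.** The lower bounds remain true if the noise is required to have an everywhere positive conditional density. They do not depend on atoms or on non-unique medians.

### 4.4 The Uniform Tolerance

Under Assumption 1, linear models have width bounded below by a universal constant once $\eta$ is of order $\alpha$. Assumption 2 permits informative intervals for every $b>0$.

**Theorem 3.** *Under Assumption 2, if $\operatorname{Pdim}(\mathcal F)=d\ge1$, then*
$$(1-2\alpha)(1-2b)\le W_n^{\rm unif}(\mathcal F)\le 1-2b+C\sqrt{\frac{d\log(1/\alpha)}{\alpha^3n}} .$$

For continuous noise, $1-2b$ is the width of the oracle interval between the conditional $b$- and $(1-b)$-quantiles. The theorem attains it in the limit, although those quantiles need not be learnable.

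### 4.5 Comparison with Projected Confidence Regions

One might instead optimize $\theta^\top X$ over a confidence region, as the MILP formulation of RII allows. This fails already in the plane, whatever the region.

**Proposition 1.** *Let $d\ge2$, and let $\Theta$ be a confidence region that contains $\theta_\star$ with probability at least $1-\alpha$ in every linear model with median-zero noise. There is a law $P$ in this model, the same for every $n$, under which the interval $[\inf_{\theta\in\Theta}\theta^\top X,\ \sup_{\theta\in\Theta}\theta^\top X]$ has width at least $1-2\alpha$.*

The proof uses only coverage at each fixed input. Hence the averaging over $X$ in (1) is necessary for vanishing width.

## 5 Applications

### 5.1 Length under Unknown Heteroscedasticity

Let $b=1/2$. Suppose that for some $\kappa>0$, some function $\sigma>0$ and all $s\in(0,1]$,
$$\mathbb P(\varepsilon<s\sigma(X)\mid X)\ge\tfrac12+\kappa s,\qquad \mathbb P(\varepsilon>-s\sigma(X)\mid X)\ge\tfrac12+\kappa s .$$
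Then $o^+(X,U)\ge\kappa\min\{1,(U-f_\star(X))_+/\sigma(X)\}$, and similarly for $L$. Theorem 1 gives
$$\mathbb E\min\Big\{1,\frac{(U-L)_+}{\sigma(X)}\Big\}\le\frac C\kappa\sqrt{\frac{d\log(1/\alpha)}{\alpha n}} .$$
At most inputs, the interval is therefore a vanishing fraction of the local noise level. The function $\sigma$ is arbitrary and is never estimated.

### 5.2 Arbitrary Predictors and Non-Linear Models

Theorem 1 applies to the linear span of $m$ black-box predictors trained on independent data, with $d=m$. It applies to a list of $m\ge2$ such predictors with $d=\lfloor\log_2m\rfloor$. It also covers ReLU networks with $m$ weights and $\ell$ layers, for which $d=O(m\ell\log m)$ (Bartlett et al., 2019).

### 5.3 Hypothesis Testing

The proof of Theorem 1 shows that CE discards $f_\star$ from $V_T$ with probability at most $\alpha/4$. Thus $V_T$ is a confidence region for $f_\star$. As with RII, rejecting the model when the region is empty gives a valid test.

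## 6 Computational Cost

CE searches over $\mathcal F$, and we make no claim that it is efficient. The next result shows that this difficulty belongs to the problem, even for linear models and constant width.

**Theorem 4.** *Suppose a valid procedure for linear models with $b=1/2$ has worst-case width at most $1/5$ for some sample size $n=\mathrm{poly}(d,1/\alpha)$. Suppose also that it runs in time $\mathrm{poly}(d,1/\alpha)$ on data with integer entries in $[-d,d]$. Then DNF formulas are PAC learnable in polynomial time.*

Daniely and Shalev-Shwartz (2016) rule out this conclusion under their assumption on the hardness of refuting random $K$-SAT.

## 7 Conclusion

A median assumption and a model of finite pseudo-dimension are enough for valid intervals that shrink at the parametric rate, and finite pseudo-dimension is necessary. For linear models, the absence of further assumptions costs a polynomial dependence on $1/\alpha$ and, if DNF formulas are hard to learn, superpolynomial computation.

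The results are theoretical and the constants are not optimized. We have not determined the exact dependence on $\alpha$ for each individual class, or that of the remainder in Theorem 3.

## A Proofs

### A.1 Lemma 1

We use the unit-weight case of Theorem 1 of Jiang et al. (2020). Suppose that $N$ voters have complete, transitive preferences over the subsets of a finite set of candidates, and weakly prefer any set to its subsets. Then there is a set $S$ with $|S|\le k$ such that, for every nonempty $S'$, fewer than $32N|S'|/k$ voters strictly prefer $S'$ to $S$.

For finite $V$, let voter $i$ rank a set $S\subset V$ by $\max_{g\in S}g_i$. Taking $S'=\{g\}$ gives the lemma.

For general $V$ and $g\in V$, the set $\{u\in\mathcal E_k(V):\#\{i:g_i>u_i\}\le32N/k\}$ is closed in a compact space. By the finite case, any finitely many of these sets intersect. Hence they all do. ∎

### A.2 A Deviation Bound

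The following is a standard consequence of chaining.

**Lemma 2.** *Let $R\subset[N]$. Let the variables $\beta_i,Y_i$, $i\in R$, be independent, with $\beta_i\sim\mathrm{Bernoulli}(\rho)$. Let $\mathcal A$ be a class of subsets of $R\times\mathbb R$ of VC dimension at most $d$, each meeting at most $pN$ of the lines $\{i\}\times\mathbb R$, where $0<p\le1$. Put $\nu=d\log(e/p)$ and*
$$Z=\sup_{A\in\mathcal A}\Big|\sum_{i\in R}\big(\beta_i\mathbb 1_A(i,Y_i)-\mathbb E\,\beta_i\mathbb 1_A(i,Y_i)\big)\Big| .$$
*Then $\mathbb EZ\le C(\sqrt{\rho pN\nu}+\nu)$. For $x>0$, with probability at least $1-e^{-x}$,*
$$Z\le C\big(\sqrt{\rho pN(\nu+x)}+\nu+x\big).$$

**Proof.** Let $M=\sum_i\beta_i$ and $m=\sup_A\sum_i\beta_i\mathbb 1_A(i,Y_i)$. By Haussler (1995), the indicator vectors of $\mathcal A$ on the $M$ selected points have Euclidean covering number at most $(CM/r^2)^d$ at radius $r\le\sqrt M$. Symmetrization and Dudley's entropy bound give
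$$\mathbb EZ\le C\,\mathbb E\sqrt{d\,m\log(eM/m)},$$
where the expression is zero if $m=0$.

The inequality $1+\log z\le z$ gives $m\log(eM/m)\le m\log(1/p)+pM$. Also, $\mathbb EM\le\rho N$ and $\mathbb Em\le\rho pN+\mathbb EZ$. By Jensen's inequality,
$$\mathbb EZ\le C\sqrt{\nu(\rho pN+\mathbb EZ)},$$
which proves the first claim.

For independent centered summands bounded by one, with total variance at most $v$, Talagrand's inequality gives $Z\le2\mathbb EZ+C(\sqrt{vx}+x)$ with probability at least $1-e^{-x}$ (Massart, 2000). Here $v\le\rho pN$. ∎

### A.3 Theorem 1

By symmetry it suffices to treat $U$ and to bound its probability of missing by $\alpha/2$. Write $f_i=f_\star(X_i)$ and $\Delta_i=\Delta(X_i)$.

**Reduction to a symmetric run.** Consider an auxiliary run in which index $N$, with label $Y_N=Y$, may enter the batches like any other index. Let $R_t$ be the set of indices unused before round $t$.

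The event $\{N\in R_{T+1}\}$ is independent of the data and has probability at least $1-\sum_t\rho_t\ge1/2$. Conditionally on this event, the auxiliary run has the law of CE. Because of the random order, the law of $(X_i,U_i^T,\mathbb 1\{i\in R_{T+1}\})$ does not depend on $i$. Hence, for every $G\ge0$,
$$\mathbb E\,G(X,U)\le\frac2N\,\mathbb E\sum_{i\in R_{T+1}}G(X_i,U^T_i). \tag{3}$$
The right side refers to the auxiliary run, as does the rest of the proof.

By Lemma 1, for $0\le t\le T$,
$$\#\{i:g_i>U^t_i\}\le2^{-t}N\qquad\text{for all }g\in V_t. \tag{4}$$

Let $\mathcal G_{t-1}$ be generated by all inputs, the random order, and the earlier batches with their labels. Given $\mathcal G_{t-1}$, the objects $R_t$, $V_{t-1}$ and $U^{t-1}$ are fixed. The variables $\mathbb 1\{i\in B_t\}$ and $Y_i$, $i\in R_t$, are independent.

Let $M_t$ be the largest sum of $\Delta_i$ over at most $2^{1-t}N$ indices. Under Assumption 2, $M_t\le H_t$. Under Assumption 1, $\mathbb Ee^{\Delta_i}\le e^{2\eta}$ because $0\le\Delta_i\le1/2$. Markov's inequality then gives $\sum_i\Delta_i\le2N\eta+\log(16/\alpha)$ with probability at least $1-\alpha/16$. In both cases,
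$$\mathbb P(M_t>H_t\text{ for some }t)\le\alpha/16,\qquad \mathbb EM_t\le H_t. \tag{5}$$

**Coverage.** Condition on $\mathcal G_{t-1}$, and suppose that $f_\star\in V_{t-1}$ and $M_t\le H_t$. By (4), the set $J=\{i\in R_t:f_i>U_i^{t-1}\}$ has at most $2^{1-t}N$ elements. For every $h\in\mathcal F$,
$$\mathbb E[S_t(f_\star,h)\mid\mathcal G_{t-1}]\le\rho_t\sum_{i\in J}\Delta_i\le\rho_tH_t .$$

The statistic $S_t(f_\star,h)$ is the number of batch points in the first of the following sets, minus half the number in the second:
$$\{(i,y):i\in J,\ h_i<f_i,\ y<f_i\},\qquad\{(i,y):i\in J,\ h_i<f_i\}.$$
As $h$ varies, both classes have VC dimension at most $d$, because the thresholds $f_i$ are fixed.

Apply Lemma 2 to each class with $p=2^{1-t}$ and $x=\log(32T/\alpha)$. Since $2^T\le16/\alpha$, we have $\nu+x\le CD$. For $C_1$ large enough, $f_\star$ is therefore discarded in round $t$ with conditional probability at most $\alpha/(16T)$.

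Together with (5), this gives $\mathbb P(f_\star\notin V_T)\le\alpha/8$. By (3) and (4),
$$\mathbb P(f_\star(X)>U)\le2(2^{-T}+\alpha/8)\le\alpha/2 .$$

**The error of one survivor.** For $g\in V_{t-1}$, let $J_g=\{i\in R_t:g_i>\max(U_i^{t-1},f_i)\}$. By (4), $|J_g|\le2^{1-t}N$. Define
$$Z_t=\sup_{g\in V_{t-1}}\big|S_t(g,f_\star)-\mathbb E[S_t(g,f_\star)\mid\mathcal G_{t-1}]\big| .$$
This time the relevant subsets of $R_t\times\mathbb R$ are $\{(i,y):g_i>\max(U_i^{t-1},f_i,y)\}$ and $J_g\times\mathbb R$. As $g$ varies, these classes also have VC dimension at most $d$. Lemma 2 gives
$$\mathbb EZ_t\le C\big(\sqrt{\rho_t2^{-t}ND}+D\big). \tag{6}$$

Put $\psi_i(s)=\mathbb P(Y_i<s\mid X_i)-1/2$. Every $g\in V_t$ has passed the test with $h=f_\star$, whether or not $f_\star$ has survived. Hence
$$\sum_{i\in J_g}\psi_i(g_i)\le(\lambda_t+Z_t)/\rho_t .$$
If $g_i>f_i$, then $\psi_i(g_i)\ge-\Delta_i$, so $o^+(X_i,g_i)\le\psi_i(g_i)+\Delta_i$. If $g_i\le f_i$, then $o^+(X_i,g_i)\le\Delta_i$. Define
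$$\Phi_t(u)=\sum_{i\in R_t}o^+(X_i,u_i)\,\mathbb 1\{u_i>U_i^{t-1}\}.$$
Summing the two cases and using (4), we obtain
$$\Phi_t(g)\le(\lambda_t+Z_t)/\rho_t+M_t\qquad\text{for all }g\in V_t. \tag{7}$$

**The error of the envelope.** Each summand of $\Phi_t$ is nonnegative, nondecreasing and left-continuous in $u_i$. Thus $\Phi_t$ is lower semicontinuous and satisfies $\Phi_t(\max(u,u'))\le\Phi_t(u)+\Phi_t(u')$. Since $u^t\in\mathcal E_{k_t}(V_t)$, the value $\Phi_t(u^t)$ is at most $k_t$ times the right side of (7). If $V_t$ is empty, this value is zero.

Considering the last round in which each coordinate was raised gives
$$\sum_{i\in R_{T+1}}o^+(X_i,U_i^T)\le\sum_{t=1}^T\Phi_t(u^t).$$
By (3) and (5)–(7),
$$\mathbb E\,o^+(X,U)\le\frac CN\sum_{t=1}^T2^t\Big(H_t+\sqrt{2^{-t}ND/\rho_t}+D/\rho_t\Big).$$

The second and third terms form geometric series:
$$2^t\sqrt{2^{-t}ND/\rho_t}=\sqrt{8ND2^T}\;2^{-(T-t)/4},\qquad 2^tD/\rho_t=8D2^T\,2^{-(T-t)/2}.$$
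Moreover, $\sum_t2^tH_t$ is at most $C(N\eta+D)/\alpha$ under Assumption 1, and equals $2TN\eta$ under Assumption 2.

This proves the stated bounds with an additional term $CD/(\alpha N)$. If $D\le\alpha N$, that term is absorbed by the square root. Otherwise the bounds are trivial, since $o^\pm\le1/2$. ∎

### A.4 Theorem 2

**Part (i).** The first inequality holds because Assumption 2 implies Assumption 1.

Take a shattered set $(x_j,r_j)$, $j\in[d]$. The $x_j$ are necessarily distinct. After a small increase of the $r_j$, for each $\omega\in\{-1,1\}^d$ there is $f_\omega\in\mathcal F$ with $\omega_j(f_\omega(x_j)-r_j)>0$ for all $j$. Let $M$ exceed all $|r_j|$ and $|f_\omega(x_j)|$. Put
$$s=\tfrac18\min\{1,\sqrt{d/n}\},\qquad w=\min\{\tfrac12,\ s+2\eta\}.$$
Under $P_\omega$, the input is uniform on the $x_j$. Given $X=x_j$, let
$$\mathbb P(Y=r_j)=w,\qquad\mathbb P(Y=\pm M)=(1-w\pm\omega_js)/2 . \tag{8}$$
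With $f_\star=f_\omega$ we have $\Delta=(w-s)/2\le\eta$, so Assumption 2 holds.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the sample laws is
$$\frac nd\,s\log\frac{1-w+s}{1-w-s}\le\frac{8ns^2}d\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Draw $\omega$ uniformly and condition on $X=x_j$. The event $U\le r_j$ is a miss when $\omega_j=1$, and $L\ge r_j$ is a miss when $\omega_j=-1$. Therefore
$$\mathbb P(U\le r_j)\le\mathbb P(\text{miss}\mid\omega_j=1)+\tfrac18,\qquad \mathbb P(L\ge r_j)\le\mathbb P(\text{miss}\mid\omega_j=-1)+\tfrac18 .$$
Adding and averaging over $j$ shows that $L<r_j<U$ with probability at least $1-2\alpha-1/4\ge1/4$. Given $\omega$, the sample and $X=x_j$, we have $Y=r_j$ with probability $w$. The average width is thus at least $w/4$.

**Part (ii).** Let $K=\lfloor(16\alpha)^{-1/3}\rfloor$. If $K$ is below a universal constant $K_0$, then $\alpha$ is bounded below and (i) suffices. We therefore assume that $K\ge K_0$, with $K_0$ large.

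*The grid.* We use the point–line configuration of Elekes (2002), with a longer range of intercepts. The grid $[K]\times[K^3+K^2]$ has $m=K^3(K+1)$ points. It contains the $K^4$ lines
$$\{(z_1,az_1+v):z_1\in[K]\},\qquad a\in[K],\ v\in[K^3].$$
Each has $K$ points, and two distinct lines share at most one point.

Call $z$ *central* if $K^2<z_2\le K^3$. A central point lies on exactly $K$ lines. The fraction of points that are not central is $2/(K+1)$.

*The model.* Let $q=\lfloor d/6\rfloor$. For $j\in[q]$, let $x_{j,z}\in\mathbb R^d$ contain $(1,z_1,z_2,z_1^2,z_1z_2,z_2^2)$ in its $j$-th block of six coordinates, and zeros elsewhere. Let $X$ be uniform on these $qm$ inputs.

For any lines $\ell_1,\dots,\ell_q$, with parameters $(a_j,v_j)$, there is $\theta_\star$ such that
$$\theta_\star^\top x_{j,z}=\tfrac12-(z_2-a_jz_1-v_j)^2 .$$
This equals $1/2$ if $z\in\ell_j$ and is at most $-1/2$ otherwise. Let $M$ exceed all these values in modulus, and put
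$$s=\min\Big\{\frac14,\sqrt{\frac{qK^3\log K}{12n}}\Big\},\qquad w=\min\Big\{\frac14,\ s+K^3\eta\Big\}.$$
Given $X=x_{j,z}$, let $Y$ take the values $(-M,0,M)$ with probabilities
$$Q_0=(\tfrac12,\ w,\ \tfrac12-w)\ \text{ if }z\notin\ell_j,\qquad Q_1=(\tfrac12-s,\ w,\ \tfrac12-w+s)\ \text{ if }z\in\ell_j .$$
Then $\Delta=0$ off the lines and $\Delta=w-s$ on them. The lines carry mass $K/m\le K^{-3}$, so Assumption 1 holds.

*Indistinguishability.* Fix $j$ and all lines except $\ell_j$. Let $P_0$ be the sample law obtained by using $Q_0$ throughout block $j$. For a set $\mathcal L$ of at least $K$ lines, let $P_{\mathcal L}$ be the sample law when $\ell_j$ is uniform on $\mathcal L$.

We have $\chi^2(Q_1\|Q_0)\le6s^2$. Put $\mu=6ns^2/(qm)$, so that $\mu\le(\log K)/(2K)$. For independent uniform $\ell,\ell'\in\mathcal L$,
$$1+\chi^2(P_{\mathcal L}\|P_0)=\mathbb E\Big(1+\frac{|\ell\cap\ell'|\,\chi^2(Q_1\|Q_0)}{qm}\Big)^n\le\frac{e^{\mu K}}K+e^\mu\le K^{-1/2}+K^{1/(2K)} .$$
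The right side tends to one. For $K_0$ large, any two such mixtures are thus within $1/16$ in total variation. This remains true after averaging over the other lines.

*The width.* Draw $\ell_1,\dots,\ell_q$ independently and uniformly. For central $z$, compare the mixture over all lines with the mixture over the lines through $z$. Since $\mathbb P(z\in\ell_j)=K^{-3}$,
$$\begin{aligned}\mathbb P(U\le0\mid X=x_{j,z})&\le\mathbb P(U\le0\mid X=x_{j,z},\,z\in\ell_j)+\tfrac1{16}\\&\le K^3\,\mathbb P(\text{miss}\mid X=x_{j,z})+\tfrac1{16}.\end{aligned}$$
Averaging over the inputs gives
$$\mathbb P(U\le0)\le\frac2{K+1}+K^3\alpha+\frac1{16}\le\frac14 .$$
Off the lines, $L\ge0$ is a miss, so $\mathbb P(L\ge0)\le\alpha+K^{-3}\le1/4$.

Thus $L<0<U$ with probability at least $1/2$, and the average width is at least $w/2$. The claim follows from $K^3\ge1/(128\alpha)$, $\log K\ge c\log(1/\alpha)$ and $q\ge d/12$. ∎

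**Proof of Remark 1.** In either construction, replace the atoms by uniform laws on small disjoint intervals that avoid the finitely many function values. The divergences are unchanged. The same arguments show that the reported interval contains the whole middle interval with the stated probability.

Now mix each conditional law with weight $\delta$ of $\mathcal N(f_\star(x),1)$. This preserves the assumptions, gives a positive density, and changes the law of all observations by at most $(n+1)\delta$ in total variation. Letting $\delta\to0$ transfers both the coverage and the width bounds. ∎

### A.5 Theorem 3

For the lower bound, use (8) with $s=0$ and $w=1-2b$. The sample law no longer depends on $\omega$, so the argument of Theorem 2(i) gives width at least $(1-2\alpha)w$.

**Procedure.** Put
$$\tau=1-b,\qquad k=\lceil256/\alpha\rceil,\qquad D'=dk\log k,\qquad\gamma=\sqrt{ND'}+D'.$$
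Use a single batch $B$, containing each index with probability $1/2$, for both endpoints. As in Section A.3, we analyze the symmetric run. The actual procedure is this run conditioned on $N\notin B$.

For $g\in\mathcal F$, let $\mathcal J(g)$ consist of all intersections of at most $k$ sets of the form $\{i:g_i>h_i\}$ or $\{i:g_i\ge h_i\}$, with $h\in\mathcal F$. Define
$$V=\Big\{g\in\mathcal F:\sum_{i\in B\cap J}(\mathbb 1\{Y_i<g_i\}-\tau)\le C_2\gamma\ \text{ for all }J\in\mathcal J(g)\Big\}.$$
Take the upper envelope from Lemma 1, applied to $V$ and $k$. Define the lower envelope symmetrically.

**Coverage.** Unions or intersections of $k$ sets from a class of VC dimension $O(d)$ form a class of dimension $O(D')$ (Blumer et al., 1989). For $g=f_\star$, every sum above has nonpositive mean given the inputs. By Lemma 2 with $p=1$, we have $\mathbb P(f_\star\notin V)\le\alpha/8$ for a large universal constant $C_2$. Since $32/k\le\alpha/8$, validity follows as in Section A.3.

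**Width.** Let $u$ be the maximum of at most $k$ functions $g^1,g^2,\dots\in V$. Split $\{i:u_i>f_i\}$ according to the first $j$ at which the maximum is attained. The $j$-th part belongs to $\mathcal J(g^j)$. Hence
$$\sum_{i\in B}\mathbb 1\{u_i>f_i\}\,(\mathbb 1\{Y_i<u_i\}-\tau)\le kC_2\gamma. \tag{9}$$
The reflected inequality holds for any minimum $l$ of at most $k$ survivors of the lower test.

For fixed vectors $u$ and $l$, define
$$a_i=\begin{cases}\mathbb P(Y_i<u_i\mid X_i)&\text{if }u_i>f_i,\\ \tau&\text{otherwise,}\end{cases}\qquad a_i'=\begin{cases}\mathbb P(Y_i>l_i\mid X_i)&\text{if }l_i<f_i,\\ \tau&\text{otherwise.}\end{cases}$$
We claim that
$$\mathbb P(l_i<Y_i<u_i\mid X_i)\le a_i+a_i'-1. \tag{10}$$
If $l_i<u_i$, this follows from $a_i\ge\mathbb P(Y_i<u_i\mid X_i)$ and $a_i'\ge\mathbb P(Y_i>l_i\mid X_i)$. If $l_i\ge u_i$, one of $a_i,a_i'$ equals $\tau$ and the other is at least $b$, so the right side is nonnegative.

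Consider three sums: the one in (9), its reflection, and $\sum_{i\notin B}\mathbb 1\{l_i<Y_i<u_i\}$. Let $Z$ be their largest absolute deviation from their means given the inputs, over all maxima $u$ and minima $l$ of at most $k$ members of $\mathcal F$. The classes involved have VC dimension $O(D')$, so Lemma 2 gives $\mathbb EZ\le C\gamma$.

The means of the first two sums are $\frac12\sum_i(a_i-\tau)$ and $\frac12\sum_i(a'_i-\tau)$. For $u$ and $l$ built from survivors, (9) and (10) therefore give
$$\sum_{i\notin B}\mathbb 1\{l_i<Y_i<u_i\}\le\frac12\sum_{i=1}^N(a_i+a_i'-1)+Z\le\frac{(1-2b)N}2+2kC_2\gamma+3Z .$$
The left side is lower semicontinuous in $(l,u)$, so the bound holds for the chosen envelopes.

By symmetry, the width equals $2/N$ times the expectation of the left side. It is thus at most $1-2b+Ck\gamma/N$. This proves the theorem when $D'\le N$, and the bound is trivial otherwise. ∎

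### A.6 Proposition 1

Let $X$ be uniform on the unit circle in the first two coordinates, and let $Y$ be an independent uniform sign. This law $P$ belongs to the model.

Fix $x$ on the circle and $\delta>0$, and put $\theta=(1+\delta)x$. The value $\theta^\top X$ is a conditional median of $Y$ except on the two arcs where $|\theta^\top X|>1$. Modify $P$ by setting $Y=\theta^\top X$ on these arcs. Under the modified law, validity gives $\sup_{\theta'\in\Theta}\theta'^\top x>1$ with probability at least $1-\alpha$.

The mass of the arcs tends to zero with $\delta$, so the same probability bound holds under $P$. Using $-\theta$ gives the corresponding bound for $\inf_{\theta'\in\Theta}\theta'^\top x<-1$. For every $x$, both values of $Y$ therefore lie strictly inside the interval with probability at least $1-2\alpha$. ∎

### A.7 Theorem 4

Let $\varphi:\{0,1\}^m\to\{0,1\}$ be a DNF formula with at most $r$ terms, each having at most $m$ literals. Append a constant coordinate to the input, so that $d=m+1$. From a labeled example $(X,\varphi(X))$, generate $Y=\varphi(X)$ or $Y=-m$ with equal probability. Every number in $[-m,\varphi(X)]$ is a conditional median of $Y$.

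Use the standard linear encoding of a term: $g_j(x)$ is one minus the number of literals of term $j$ violated by $x$. Also put $g_0=-1$. Each $g_j$ is linear and lies between $-m$ and $\varphi$. Validity therefore applies to each of them, under the same law of the data.

Run the procedure with $\alpha=1/(20(r+1))$, and predict $1$ exactly when $U\ge1$. An error can occur in two ways:

- If $\varphi(X)=1$ and $U<1$, the interval misses some $g_j(X)$ with $j\ge1$.
- If $\varphi(X)=0$ and $U\ge1$, then either it misses $g_0(X)$, or $L<0<U$. In the latter case $Y\in(L,U)$ with conditional probability at least $1/2$.

The expected prediction error is thus at most $(r+1)\alpha+2/5=9/20$, for every distribution of $X$.

Fix the sample and the random bits of the procedure. By Markov's inequality, the resulting polynomial-time predictor has error at most $19/40$ with probability at least $1/19$. Repetition and validation give a weak learner for every distribution. The boosting theorem of Schapire (1990) turns it into a polynomial-time PAC learner. ∎
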